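# How far the central limit theorem for Silverman's smoothed functional principal components extends in the smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Zhao proved a functional central limit theorem for Silverman's smoothed principal components, indexed by the smoothing parameter in a short interval. We determine how long this interval can be. The theorem holds up to the first tie between leading smoothed population eigenvalues, and for Gaussian curves it fails there. We bound this first tie from below and show that the bound is asymptotically exact for large roughness.

Our main result concerns the first component. Fix three distinct leading eigenvalues and sufficiently large bounds on the fourth moment and on the roughness of the first eigenfunction. As the interval grows, the minimax integrated risk for the smoothed component passes through the rates $n^{-1},n^{-1/2},n^{-1/4},n^{-1/6},\dots$, at thresholds that we find in closed form. If the third eigenvalue is zero, the thresholds are proportional to the perfect squares. If it is positive, there are finitely many steps, after which no estimator is uniformly consistent. Silverman's estimator attains the rate between thresholds. In contrast, ties never occur for Brownian motion, the homogeneous Poisson process, or the Black–Scholes model with nonnegative drift.

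*AMS subject classifications:* primary 62H25, 62C20; secondary 62G20, 60F17.

*Keywords:* Functional PCA; Roughness penalty; Minimax lower bounds; Eigenvalue crossing; Moment problem.

## 1. Introduction

Silverman's method [15] smooths functional principal components by maximizing variance relative to a norm that contains a roughness penalty. The weight $\alpha$ of the penalty is usually chosen after the components have been computed for many values of $\alpha$. It is therefore natural to study the estimates as a path indexed by $\alpha$, and to compare this path with its population counterpart, as in the scale space view of curve estimation [4].

Qi and Zhao [12] developed such a theory. They split the error into a bias term and a variation term, the latter being the difference between the sample and population paths. They proved that the variation term, multiplied by $\sqrt n$, converges to a Gaussian process on an explicit interval $[0,\alpha_0]$. This interval is short: for the first $K$ components of Brownian motion, $\alpha_0$ has order $K^{-9}$. They did not determine whether a restriction is needed, or what happens outside the interval.

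Lakraj and Ruymgaart [10] later studied the asymptotics of the method in an abstract Hilbert space. Lower bounds for eigenspaces were given by Wahl [19], and minimax rates for discretely observed curves by Bourarach et al. [2] and Yan and Yao [20]. Those bounds concern the eigenfunctions of a single covariance operator. Landy [11] discusses the generic absence of eigenvalue crossings when finite-dimensional data are rescaled one coordinate at a time. We know of no earlier lower bound for Silverman's path.

We show that the only obstruction to the central limit theorem is a tie between smoothed eigenvalues, and we locate the earliest possible tie. Two eigenvalue curves can also touch to high order, which makes the eigenfunction hard to estimate on a much longer stretch of the path. High-order contact, however, requires more smoothing. For the first component we compute exactly how much, by reducing the question to an extremal moment problem. This gives the minimax rate for every length of the interval other than the thresholds themselves.

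Section 2 fixes the notation and assumptions. Section 3 studies the location and order of ties. Section 4 contains the statistical results, of which Theorem 4.2 is the main one. All proofs are in Section 5.

## 2. Notations and main assumptions

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm. On the Sobolev space $W=W_2^2([0,1])$, put
$$[f,g]=\int_0^1f''g'',\qquad (f,g)_\alpha=(f,g)+\alpha[f,g],\qquad \|f\|_\alpha^2=(f,f)_\alpha .$$
Let $B$ be the self-adjoint operator of the form $[\cdot,\cdot]$, that is, the fourth derivative with free boundary conditions. It has an orthonormal eigenbasis $e_1,e_2,\dots$, with eigenvalues
$$0=b_1=b_2<b_3\le b_4\le\cdots,\qquad b_j\sim(\pi j)^4. \tag{2.1}$$
The half-smoothing operator is $S_\alpha=(I+\alpha B)^{-1/2}$.

We observe $n$ independent copies of a random curve $X$. Its covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\gamma_j$. The sample covariance operator is $\hat\Gamma_n$. The following assumptions are those of [12].

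**Assumption 1.** $E\|X\|^4<\infty$.

**Assumption 2.** $\lambda_1>\cdots>\lambda_K>\lambda_{K+1}$.

**Assumption 3.** $\gamma_1,\dots,\gamma_K\in W$. We write $L_K^2=\max_{j\le K}[\gamma_j,\gamma_j]$.

The smoothed eigenvalues $\lambda_k^{[\alpha]}$ and eigenfunctions $\gamma_k^{[\alpha]}$ are obtained by successively maximizing $(f,\Gamma f)/\|f\|_\alpha^2$ under $(\cdot,\cdot)_\alpha$-orthogonality, with $\|\gamma_k^{[\alpha]}\|=1$. Replacing $\Gamma$ by $\hat\Gamma_n$ gives Silverman's estimators $\hat\lambda_k^{[\alpha]}$ and $\hat\gamma_k^{[\alpha]}$.

**Remark.** (1) By Section 3 and Lemma 6 of [12],
$$(\Gamma\gamma_k^{[\alpha]},f)=\lambda_k^{[\alpha]}(\gamma_k^{[\alpha]},f)_\alpha\quad\text{for all }f\in W, \tag{2.2}$$
and the $\lambda_k^{[\alpha]}$ are the eigenvalues of $S_\alpha\Gamma S_\alpha$. They are nonincreasing in $\alpha$. Since $S_\alpha$ is injective with dense range, $\lambda_k^{[\alpha]}>0$ whenever $\lambda_k>0$.

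(2) We have $\gamma_k^{[\alpha]}=S_\alpha\eta/\|S_\alpha\eta\|$ for a corresponding unit eigenfunction $\eta$ of $S_\alpha\Gamma S_\alpha$. Because $\lambda_k^{[\alpha]}=(S_\alpha\eta,\Gamma S_\alpha\eta)$,
$$\|S_\alpha\eta\|^2\ge\lambda_k^{[\alpha]}/\lambda_1. \tag{2.3}$$

(3) The self-adjoint contractions $S_\alpha$ are strongly continuous on $[0,\infty)$. Hence $S_\alpha ZS_\alpha$ is norm continuous for every compact $Z$, and each $\lambda_k^{[\alpha]}$ is continuous.

## 3. Ties in Silverman's approach to smoothed functional PCA

Define the first tie by
$$\tau_K=\inf\{\alpha\ge0:\lambda_k^{[\alpha]}=\lambda_{k+1}^{[\alpha]}\text{ for some }k\le K\},$$
with $\inf\emptyset=\infty$, and put
$$r_K=\max_{k\le K}\sum_{j=1}^k\frac{\lambda_{k+1}}{\lambda_j-\lambda_{k+1}}.$$
This is a one-sided version of the relative rank of Jirak and Wahl [7]. For a given eigenvalue sequence, let $\tau_K^*(L)$ be the infimum of $\tau_K$ over all covariance operators with these eigenvalues and $L_K\le L$.

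**Theorem 3.1.** *Under Assumptions 2 and 3:*

*(a) $\tau_K\ge1/(r_KL_K^2)$.*

*(b) If the eigenvalues are fixed and $r_K>0$, then $r_KL^2\tau_K^*(L)\to1$ as $L\to\infty$.*

*(c) For the Brownian values $\lambda_j=((j-\frac12)\pi)^{-2}$ and $L=((K-\frac12)\pi)^2$,*
$$\tau_K^*(L)\sim\frac{2}{\pi^4K^5\log K}\qquad\text{as }K\to\infty.$$

Thus $K^{-9}$ can be improved to $(K^5\log K)^{-1}$, and no bound using only the eigenvalues and $L_K$ can do better. Brownian motion itself behaves much better than this worst case.

**Theorem 3.2.** *Suppose that the kernel $\Gamma$ satisfies one of the following conditions.*

*(i) It is continuous, and for some $H>0$, $\Gamma(cs,ct)=c^{2H}\Gamma(s,t)$ for $0<c\le1$.*

*(ii) $\Gamma(s,t)=e^{\mu(s+t)}G(\min(s,t))$, where $\mu\ge0$ and $G\in C^2[0,1]$ is convex and nondecreasing, with $G(0)=0$ and $G\not\equiv0$.*

*Then, for every $\alpha>0$, all positive smoothed eigenvalues are simple. Hence $\tau_K=\infty$ under Assumption 2. In case (ii), Assumption 2 holds for every $K$.*

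**Remark.** Case (ii) includes Brownian motion, Poisson processes with nondecreasing $C^1$ intensity, and the Black–Scholes price with a fixed initial value and nonnegative drift.

We now consider the order of a tie between the first two eigenvalues. Fix $\lambda_1>\lambda_2>\lambda_3\ge0$. For $L>0$, let $\mathcal C(L)$ be the class of covariance operators that have these three leading eigenvalues and satisfy $\gamma_1\in W$, $[\gamma_1,\gamma_1]\le L^2$. We use the scaled parameter $u=\alpha L^2$ and the gap
$$g(u)=\lambda_1^{[u/L^2]}-\lambda_2^{[u/L^2]}.$$
Put
$$d_2=\frac{\lambda_1}{\lambda_2}-1,\qquad d_3=\frac{\lambda_1}{\lambda_3}-1,\qquad\rho=\frac{d_2}{d_3},$$
with $d_3=\infty$ and $\rho=0$ if $\lambda_3=0$. For $m\ge1$, define
$$u_m=\begin{cases}d_2\Big(\sqrt{1-(m-1)^2\rho}+(m-1)\sqrt{1-\rho}\Big)^2&\text{if }\rho\,(1+(m-1)^2)<1,\\ d_3&\text{otherwise.}\end{cases} \tag{3.1}$$
The sequence starts at $u_1=d_2$ and increases strictly as long as it is below $d_3$. The next theorem identifies $u_m$ as the amount of smoothing needed for contact of order $m$.

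**Theorem 3.3.** *Let $m\ge1$ and $0<U<\infty$.*

*(a) If $U<u_{m+1}$, there is a constant $C$, depending only on $\lambda_1,\lambda_2,\lambda_3,m,U$, such that for all $L>0$, $\Gamma\in\mathcal C(L)$ and $\epsilon>0$,*
$$\operatorname{Leb}\{u\in[0,U]:g(u)\le\epsilon\}\le C\epsilon^{1/m}.$$

*(b) If $U>u_m$, then for every sufficiently large $L$ there are $\Gamma\in\mathcal C(L)$, of rank at most $m+2$, and $u^*\in(0,U)$ such that $g(u)=O(|u-u^*|^m)$ as $u\to u^*$.*

## 4. Asymptotic theory

We first identify the range of the central limit theorem. Consider the processes
$$\Big\{\sqrt n\big(\hat\lambda_k^{[\alpha]}-\lambda_k^{[\alpha]},\ \hat\gamma_k^{[\alpha]}-\gamma_k^{[\alpha]}\big):1\le k\le K,\ 0\le\alpha\le\beta\Big\}. \tag{4.1}$$
For $\beta<\tau_K$, we choose $\gamma_k^{[\alpha]}$ continuously in $\alpha$ and require $(\hat\gamma_k^{[\alpha]},\gamma_k^{[\alpha]})_\alpha>0$. As in [12], the processes may be redefined on an event whose probability tends to zero.

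**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and $0<\beta<\infty$.*

*(a) If $\beta<\tau_K$, then (4.1) converges in distribution, in the space of continuous paths with the supremum norm, to a centered Gaussian element.*

*(b) If $X$ is Gaussian and $\beta\ge\tau_K$, then for some $k\le K$ the eigenvalue coordinate of (4.1) at $\alpha=\tau_K$ does not have a centered Gaussian limit.*

We next ask what any estimator can achieve on a longer interval. Let $\mathcal P(L,M)$ consist of the distributions with $\Gamma\in\mathcal C(L)$ and $E\|X\|^4\le M$. All of them satisfy Assumptions 1–3 with $K=1$.

Let $\ell_u(f)$ be the squared $L^2$ distance from $f$ to the set of unit-norm maximizers of $(\gamma,\Gamma\gamma)/\|\gamma\|^2_{u/L^2}$. This loss ignores signs and accepts any maximizer at a tie. An estimator $\tilde\gamma$ is a jointly measurable $L^2$-valued function of the data and $u$. Its maximal risk over the range $0\le\alpha\le U/L^2$ is
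$$R_n(\tilde\gamma;U)=\sup_{P\in\mathcal P(L,M)}\frac1U\int_0^UE_P\,\ell_u(\tilde\gamma(u))\,du .$$

**Theorem 4.2.** *Fix $\lambda_1>\lambda_2>\lambda_3\ge0$ and a finite $U>0$ different from all the $u_m$. Put*
$$\varepsilon_n=\begin{cases}n^{-1}&\text{if }U<u_1,\\ n^{-1/(2m)}&\text{if }u_m<U<u_{m+1},\\ 1&\text{if }U>d_3.\end{cases}$$

*(a) Silverman's estimator $\hat\gamma(u)=\hat\gamma_1^{[u/L^2]}$ satisfies $R_n(\hat\gamma;U)\le C\varepsilon_n$, where $C$ does not depend on $n$ or $L$.*

*(b) There are $L_0$ and $M_0$, depending only on $\lambda_1,\lambda_2,\lambda_3,U$, such that for $L\ge L_0$ and $M\ge M_0$,*
$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\inf_{\tilde\gamma}R_n(\tilde\gamma;U)>0 .$$
*This remains true if the supremum is restricted to centered Gaussian processes of finite rank.*

**Remark.** (1) If $\lambda_3=0$, then $u_m=m^2d_2$. There are infinitely many phase transitions, although every process in the class has rank two.

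(2) For the three leading eigenvalues of Brownian motion, $d_2=8$ and $d_3=24$. The minimax rates are as follows.

| Range | $U<8$ | $8<U<64/3$ | $64/3<U<24$ | $U>24$ |
|---|---|---|---|---|
| Rate | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/4}$ | $1$ |

For this class, the interval of [12] covers $U\le1/27$.

(3) Theorem 4.2 concerns the variation term, so its target is the smoothed population path. It is a worst-case statement. Exact ties are nongeneric [18], but the lower bound needs only near ties. We do not determine the rates at the thresholds, or the higher thresholds for later components.

## 5. Proofs

**Proof of Theorem 3.1.** (a) Let $k\le K$ and $0\ne f=\sum_{j\le k}c_j\gamma_j$. By the triangle and Cauchy–Schwarz inequalities,
$$[f,f]\le L_K^2\Big(\sum_{j\le k}|c_j|\Big)^2\le L_K^2\sum_{j\le k}\frac1{\lambda_j-\lambda_{k+1}}\ \sum_{j\le k}c_j^2(\lambda_j-\lambda_{k+1}).$$
If $\alpha r_KL_K^2<1$, it follows that $(f,\Gamma f)>\lambda_{k+1}\|f\|_\alpha^2$. The max–min principle gives $\lambda_k^{[\alpha]}>\lambda_{k+1}\ge\lambda_{k+1}^{[\alpha]}$.

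(b) Take $1\le p\le k\le K<N$ with $\lambda_{k+1}>0$. Set $\gamma_{k+1}=e_1$. Let $\gamma_{k-p+1},\dots,\gamma_k$ be an orthonormal basis of $\operatorname{span}(e_2,\dots,e_p,e_N)$ with $(\gamma_j,e_N)=p^{-1/2}$ for each $j$. Assign the unused $e_i$, in increasing order, to the remaining $\gamma_j$. Then
$$L_K^2\le\max(b_K,\ b_p+b_N/p). \tag{5.1}$$
The space $\mathcal V=\operatorname{span}(\gamma_1,\dots,\gamma_k)$ reduces both $\Gamma$ and $B$. On $\mathcal V^\perp$, the largest smoothed eigenvalue equals $\lambda_{k+1}$ for all $\alpha$. Put
$$f=\sum_{j=k-p+1}^k\frac{\gamma_j}{\lambda_j-\lambda_{k+1}},\qquad\Sigma=\sum_{j=k-p+1}^k\frac1{\lambda_j-\lambda_{k+1}}.$$
Then $(f,\Gamma f)-\lambda_{k+1}\|f\|^2=\Sigma$ and $[f,f]\ge b_N\Sigma^2/p$. By continuity, the smallest smoothed eigenvalue on $\mathcal V$ reaches $\lambda_{k+1}$ no later than $\alpha=p/(b_N\lambda_{k+1}\Sigma)$. Hence
$$\tau_K\le\frac{p}{b_N\lambda_{k+1}\Sigma}. \tag{5.2}$$
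Choose $k$ attaining $r_K$, take $p=k$, and let $N$ be the largest index with $b_N\le p(L^2-b_p)$. By (2.1), $b_N\sim pL^2$ as $L\to\infty$. Now (5.1), (5.2) and part (a) prove (b).

(c) With $i=k+1-j$, the Brownian eigenvalues satisfy
$$\frac{\lambda_{k+1}}{\lambda_j-\lambda_{k+1}}=\frac{(k+\frac12)^2}{i(2k+1-i)}-1=\frac{k}{2i}+O(1).$$
Thus $r_K\sim\frac12K\log K$. Use the construction above with $k=K$ and $p=\lfloor K/\log K\rfloor$. Then $\lambda_{K+1}\Sigma\sim r_K$, $b_p=o(L^2)$ and $b_N\sim pL^2$. Also $b_K\le L^2$, by the min–max principle applied to the functions $\sin((j-\frac12)\pi t)$, $j\le K$. The conclusion follows as in (b). □

**Proof of Theorem 3.2.** We use a dilation identity of the type introduced by Rellich [13]. Variation of the domain is also used to prove simplicity of eigenvalues in [6].

Suppose that $\alpha>0$ and that $\lambda>0$ is a multiple smoothed eigenvalue. Its eigenspace contains some $f\ne0$ with $f(1)=0$. By (2.2), $\lambda\alpha f''''=\Gamma f-\lambda f$ in the sense of distributions. So $f\in W_2^4$, and $Jf=tf'+f/2$ belongs to $W$. Integration by parts gives
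$$2(Jf,f)=f(1)^2=0,\qquad2[Jf,f]=f''(1)^2+4[f,f]\ge0 .$$
Therefore $(Jf,\Gamma f)\ge0$, by (2.2).

For $0<c\le1$, let $f_c(t)=c^{-1/2}f(t/c)1_{[0,c]}(t)$ and
$$T(c)=(f_c,\Gamma f_c)=c\int_0^1\!\!\int_0^1f(s)f(t)\Gamma(cs,ct)\,ds\,dt .$$
The extension of $f$ by zero to $[0,\infty)$ is Lipschitz. Hence $f_c$ has left derivative $-Jf$ in $L^2$ at $c=1$, and $T'(1)=-2(Jf,\Gamma f)\le0$. We obtain a contradiction by showing that $T'(1)\ge T(1)>0$.

In case (i), $T(c)=c^{2H+1}T(1)$. In case (ii), with $w=\min(s,t)$,
$$\partial_c\{c\Gamma(cs,ct)\}\big|_{c=1}-\Gamma(s,t)=e^{\mu(s+t)}\{\mu(s+t)G(w)+wG'(w)\}.$$
A nonnegative nondecreasing function of $w$, such as $wG'(w)$, is a nonnegative-definite kernel. Moreover, $G$ is a nonnegative mixture of the functions $(w-x)_+$, $x\ge0$, and
$$(s+t)(w-x)_+=(s-x)_+(t-x)_++(w-x)_+^2+2x(w-x)_+ .$$
So $(s+t)G(w)$ is also nonnegative-definite, and $T'(1)\ge T(1)$.

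In case (ii) the kernel is Lipschitz, and hence so are its eigenfunctions with positive eigenvalues. The argument therefore applies at $\alpha=0$ as well. Finally, the identity $(f,\Gamma f)=\int_0^1G'(x)\big(\int_x^1e^{\mu t}f(t)\,dt\big)^2dx$ shows that $\Gamma$ has infinite rank. This gives Assumption 2. □

**Proof of Theorem 3.3.** Write
$$|f|_u=\|f\|_{u/L^2},\qquad\tilde B=B/L^2,\qquad\kappa_i=\lambda_i-\lambda_3\ \ (i=1,2),\qquad D=\kappa_1-\kappa_2 .$$
Lemmas 1 and 2 compare the gap with a difference of two Stieltjes transforms. Lemma 3 determines where such a difference can have a zero of order $m$.

**Lemma 1.** *Let $\|\gamma\|=1$ and $\kappa>0$, and let $A$ be a bounded nonnegative operator with $A\gamma=0$. Define*
$$a(v)=\sup_{0\ne f\in W}\frac{\kappa(f,\gamma)^2-(f,Af)}{|f|_v^2},\qquad v\ge0 .$$
*There is a measure $\mu$ on $[0,\infty)$, of mass $\kappa$, such that $a(v)=\int(1+vx)^{-1}d\mu(x)$. If $\gamma\in W$ and $[\gamma,\gamma]\le L^2$, then $a(v)\ge\kappa/(1+v)$ and $\int x\,d\mu\le\kappa$.*

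**Proof.** Since $W$ is dense, $0<a(v)\le\kappa$ and $a(0+)=a(0)=\kappa$.

A Stieltjes function has the form $c_0/v+c_1+\int_{(0,\infty)}(v+t)^{-1}d\sigma(t)$, with $c_0,c_1,\sigma\ge0$. We use two facts from [14, Chapters 2 and 7]. A nonnegative function on $(0,\infty)$ is Stieltjes if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonpositive imaginary part in the upper half-plane. Also, finite pointwise limits of Stieltjes functions are Stieltjes.

For $v\in\mathbb C\setminus(-\infty,0]$, define recursively
$$E_0=0,\qquad s_j(v)=\kappa\big((I+v\tilde B+E_j(v)A)^{-1}\gamma,\gamma\big),\qquad E_{j+1}=1/s_j .$$
Let $\mathcal K_v$ be the convex cone generated by $1$ and $v$. We claim that $E_j$ is analytic and $E_j(v)\in\mathcal K_v$. If this holds for $j$, the form
$$\|f\|^2+v[f,f]/L^2+E_j(v)(Af,f)$$
takes values in $\mathcal K_v$. After multiplication by $e^{-\mathrm i\arg(v)/2}$, it is coercive on the complexification of $W$. By the Lax–Milgram theorem the inverse exists, and it is analytic in $v$. If $f$ is this inverse applied to $\gamma$, then $s_j(v)/\kappa$ is the conjugate of the nonzero value of the form at $f$. Hence $1/s_j(v)\in\mathcal K_v$. This proves the claim and shows that each $s_j$ is Stieltjes.

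Now fix $v>0$. The recursion is $E_{j+1}=\Phi(E_j)$, where
$$\Phi(E)=\min_{f\in W,\ (f,\gamma)\neq0}\frac{|f|_v^2+E(f,Af)}{\kappa(f,\gamma)^2}$$
is positive, continuous and nondecreasing on $[0,\infty)$. By the definition of $a$, we have $\Phi(E)\ge E$ if and only if $E\le1/a(v)$. Thus $1/a(v)$ is a fixed point, and $E_j$ increases to a positive fixed point $\bar E\le1/a(v)$. The minimizer in $\Phi(\bar E)$ satisfies
$$\bar E\{\kappa(f,\gamma)^2-(f,Af)\}=|f|_v^2,$$
so $a(v)\ge1/\bar E$. Therefore $s_j(v)\to a(v)$, and $a$ is Stieltjes.

As $a(0+)=\kappa$, the substitution $x=1/t$ gives the stated representation. For the last assertion, take $f=\gamma$, and then let $v\downarrow0$ in $(\kappa-a(v))/v\le\kappa$. □

For $\Gamma\in\mathcal C(L)$, define
$$\Gamma_1=\Gamma-\lambda_2\gamma_2\otimes\gamma_2,\qquad\Gamma_2=\Gamma-\lambda_1\gamma_1\otimes\gamma_1,\qquad\phi_i(u)=\sup_{0\ne f\in W}\frac{(f,\Gamma_if)}{|f|_u^2}.$$
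By rank-one interlacing, both $\phi_i(u)$ lie between the first two smoothed eigenvalues of $\Gamma$. Hence
$$g(u)\ge|\phi_1(u)-\phi_2(u)|. \tag{5.3}$$
We can write $\Gamma_i-\lambda_3I=\kappa_i\gamma_i\otimes\gamma_i-A_i$, with $A_i\ge0$ and $A_i\gamma_i=0$. Let $a_i$ and $\mu_i$ be given by Lemma 1, and put
$$h=a_1-a_2,\qquad\psi(v)=\frac{v\,a_1(v)}{\lambda_3+a_1(v)} .$$

**Lemma 2.** *For $v>0$, we have $0<\psi'(v)\le1$ and $\psi(v)\ge\kappa_1v/(\lambda_1+\lambda_3v)$. If $u=\psi(v)$, then $\phi_1(u)=\lambda_3+a_1(v)$ and*
$$|h(v)|\le|\phi_1(u)-\phi_2(u)|\le(v/u)|h(v)|. \tag{5.4}$$

**Proof.** The assertions about $\psi$ follow from $a_1\ge\kappa_1/(1+v)$, from $-a_1\le va_1'\le0$, and from
$$\psi'=\frac{a_1}{\lambda_3+a_1}+\frac{\lambda_3va_1'}{(\lambda_3+a_1)^2}.$$
Put $\lambda=\lambda_3+a_1(v)$. Then $\lambda|f|_u^2=\lambda_3\|f\|^2+a_1(v)|f|_v^2$. Consequently, $q_i(f)=(f,\Gamma_if)-\lambda|f|_u^2$ satisfies
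$$\sup_f\frac{q_i(f)}{|f|_u^2}=\phi_i(u)-\lambda,\qquad\sup_f\frac{q_i(f)}{|f|_v^2}=a_i(v)-a_1(v).$$
Since $1\le|f|_v^2/|f|_u^2\le v/u$, either both suprema vanish or their ratio lies in $[1,v/u]$. Apply this with $i=1$ and $i=2$. □

For fixed $v>0$, let $\nu_i$ be the image of $\mu_i$ under $y=1/(1+vx)$. Then
$$v^jh^{(j)}(v)=(-1)^jj!\int y(1-y)^j\,d(\nu_1-\nu_2), \tag{5.5}$$
$$a_1(v)=\int y\,d\nu_1,\qquad\int y^{-1}d\nu_1\le\kappa_1(1+v). \tag{5.6}$$
Call two positive measures on $[0,1]$ *$m$-matched* if their masses are $\kappa_1,\kappa_2$ and their moments of orders $1,\dots,m$ agree. By (5.5), $h$ has a zero of order at least $m$ at $v$ exactly when $\nu_1,\nu_2$ are $m$-matched.

For nodes $0<y_1<\cdots<y_{m+1}=1$, define the signed measure
$$\nu=D\sum_{j=1}^{m+1}\Big(\prod_{i\ne j}\frac{y_i}{y_i-y_j}\Big)\delta_{y_j}. \tag{5.7}$$
Its weight at $y_j$ has sign $(-1)^{j-1}$. By Lagrange interpolation, $\int P\,d\nu=DP(0)$ for every polynomial $P$ of degree at most $m$.

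**Lemma 3.** *Let $\kappa_1>\kappa_2>0$ be arbitrary, with $D=\kappa_1-\kappa_2$. Suppose that $\nu_1,\nu_2$ are $m$-matched, with first moment $a$, and that $\int y^{-1}d\nu_1<\infty$. Then $0<a\le\kappa_2$, with $a<\kappa_2$ if $m\ge2$, and*
$$\int y^{-1}d\nu_1\ge\frac{\kappa_1^2}{a}+(m-1)^2D\,\frac{\kappa_1-a}{\kappa_2-a}, \tag{5.8}$$
*where the last term is zero if $m=1$.*

*Conversely, let $m\ge2$ and $0<a<\kappa_2$, or let $m=1$ and $a=\kappa_2$. For suitable nodes, the positive and negative parts of (5.7) are $m$-matched, have first moment $a$, and give equality in (5.8).*

**Proof.** We use the classical duality method for moment problems [8], with a polynomial of Bernstein–Szegő type [16, Section 2.6].

Clearly $0<a\le\kappa_2$. Put $l=m-1$ and $y=\sin^2\theta$. For real $p$ and $\sigma$, let
$$w(\theta)=1-p\sin^2\theta+\mathrm i\sigma\sin\theta\cos\theta,\qquad Q(\theta)=\operatorname{Im}\big(e^{\mathrm il\theta}w(\theta)\big).$$
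The function $Q$ is an odd trigonometric polynomial of degree at most $m+1$, and all its frequencies have the same parity. Hence $Q^2=yP(y)$ for a polynomial $P$ of degree at most $m$. Moreover,
$$P(0)=Q'(0)^2=(l+\sigma)^2,\qquad0\le P(y)\le\frac{|w|^2}{y}=\frac{(1-py)^2}{y}+\sigma^2(1-y).$$
Since $\int P\,d(\nu_1-\nu_2)=DP(0)$, we obtain
$$\int\Big\{\frac{(1-py)^2}{y}+\sigma^2(1-y)\Big\}d\nu_1\ge D(l+\sigma)^2. \tag{5.9}$$
With $p=\kappa_1/a$, this becomes
$$\int y^{-1}d\nu_1-\kappa_1^2/a\ge Dl^2+2Dl\sigma-(\kappa_2-a)\sigma^2 .$$
If $l=0$, take $\sigma=0$. If $l\ge1$, letting $\sigma\to\infty$ excludes $a=\kappa_2$, and $\sigma=Dl/(\kappa_2-a)$ gives (5.8).

For the converse with $m=1$, take $y_1=\kappa_2/\kappa_1$. For $m\ge2$, take $p=\kappa_1/a>1$ and $\sigma=Dl/(\kappa_2-a)>0$. As $\theta$ goes from $0$ to $\pi/2$, the point $w(\theta)$ moves through the upper half-plane from $1$ to $1-p<0$. The phase $\Theta=l\theta+\arg w$ therefore goes continuously from $0$ to $(m+1)\pi/2$. Choose $0<\theta_1<\cdots<\theta_{m+1}=\pi/2$ with $\Theta(\theta_j)=j\pi/2$, and set $y_j=\sin^2\theta_j$.

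Let $\nu_1,\nu_2$ be the positive and negative parts of (5.7). The derivation of (5.9) applies to them for all real values of the two parameters. At our chosen values it is an equality, because $P=|w|^2/y$ at the odd nodes and $P=0$ at the even nodes. The difference of the two sides thus has vanishing partial derivatives there:
$$\int(1-py)\,d\nu_1=0,\qquad\int(1-y)\,d\nu_1=\frac{D(l+\sigma)}{\sigma}=\kappa_1-a .$$
These equations show that $\nu_1$ has mass $\kappa_1$ and first moment $a$. The pair is therefore $m$-matched, and equality holds in (5.8). □

If an $m$-matched pair satisfies $\int y^{-1}d\nu_1\le\kappa_1(1+v)$, then (5.8) gives
$$v\ge V_m(a):=(\kappa_1-a)\Big\{\frac1a+\frac{(m-1)^2D}{\kappa_1(\kappa_2-a)}\Big\}.$$
Put $F_m(a)=aV_m(a)/(\lambda_3+a)$. We claim that, over the range of $a$ in Lemma 3,
$$\inf_aF_m(a)=u_m. \tag{5.10}$$
For $m=1$, the minimum is $d_2$, attained at $a=\kappa_2$. For $l=m-1\ge1$, substitute $(\kappa_1-a)/(\lambda_3+a)=d_2(1+s)$, where $0<s<1/\rho-1$. This gives
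$$F_m=d_2(1+s)\Big\{1-l^2\rho+\frac{l^2(1-\rho)}{s}\Big\},$$
which is strictly convex in $s$. If $\rho(1+l^2)<1$, its minimum is at the interior point $s=l\sqrt{(1-\rho)/(1-l^2\rho)}$. Otherwise it decreases to $d_3$ at the right endpoint. In both cases we obtain (3.1).

*Proof of (a).* Since $U<d_3$, Lemma 2 gives $\psi^{-1}(U)\le\bar v$ for a constant $\bar v$ independent of $L$ and $\Gamma$. Also $h(v)\ge\kappa_1/(1+v)-\kappa_2$. Hence $h\ge D/2$ on $[0,\underline v]$ for some such constant $\underline v>0$.

We claim that, for a constant $c>0$ independent of $L$ and $\Gamma$,
$$\max_{0\le j\le m}|h^{(j)}(v)|\ge c\qquad\text{whenever }\underline v\le v\le\psi^{-1}(U). \tag{5.11}$$
Otherwise there is a sequence of triples $(L,\Gamma,v)$ along which the maximum tends to zero. Pass to a subsequence on which $v$ converges and $\nu_1,\nu_2$ converge weakly on $[0,1]$. By (5.5), the limits are $(m+1)$-matched. By lower semicontinuity they satisfy the inequality in (5.6). Their first moment $a$ is positive and satisfies $av/(\lambda_3+a)\le U$. Thus $U\ge F_{m+1}(a)\ge u_{m+1}$, a contradiction.

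By (5.5), the derivatives of $h$ up to order $m+1$ are uniformly bounded on $[\underline v,\bar v]$. The interval in (5.11) can therefore be split into a bounded number of intervals, on each of which $|h^{(j)}|\ge c/2$ for some $j\le m$.

We now use the standard sublevel estimate [3]: if $j\ge1$ and $|h^{(j)}|\ge c'$ on an interval, then the subset on which $|h|\le\epsilon$ has measure at most $C_j(\epsilon/c')^{1/j}$. For small $\epsilon$, this yields
$$\operatorname{Leb}\{v\in[0,\psi^{-1}(U)]:|h(v)|\le\epsilon\}\le C\epsilon^{1/m}.$$
Since $\psi$ is 1-Lipschitz, (5.3) and (5.4) give (a). Larger $\epsilon$ are covered by increasing $C$.

*Proof of (b).* We must realize an almost extremal pair on the discrete spectrum of $B$. By (5.10), choose $a$ as in the converse part of Lemma 3, and $v^*>V_m(a)$, such that $av^*/(\lambda_3+a)<U$.

Apply that converse to $(\kappa_1-\epsilon,\kappa_2-\epsilon,a-\epsilon)$, and add $\epsilon\delta_1$ to both measures. For small $\epsilon>0$, this gives an $m$-matched pair with first moment $a$ and
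$$\int y^{-1}d\nu_1<\kappa_1(1+v^*),\qquad\frac{av^*}{\lambda_3+a}<U. \tag{5.12}$$

By (2.1), there are indices $N_j\ge3$, depending on $L$, such that
$$y_j'=(1+v^*b_{N_j}/L^2)^{-1}\to y_j\quad\text{as }L\to\infty,\qquad 1\le j\le m.$$
Use these nodes in (5.7), and adjust the common added atom at $1$ so that $\nu_1$ again has mass $\kappa_1$. The adjusted atom tends to $\epsilon$. Hence, for large $L$, we have an $m$-matched pair whose supports meet only at $1$ and which satisfies (5.12) with its new first moment. We keep the notation $\nu_1,\nu_2,a$.

Let $H_1$ be spanned by $e_1$ and the $e_{N_j}$ with $j$ odd. Let $H_2$ be spanned by $e_2$ and the $e_{N_j}$ with $j$ even. With $\Pi$ the projection onto $H_1\oplus H_2$, define
$$\gamma_i=\kappa_i^{-1/2}\Big(\sqrt{\nu_i\{1\}}\,e_i+\sum_{j=1}^m\sqrt{\nu_i\{y_j'\}}\,e_{N_j}\Big)\in H_i,$$
$$\Gamma=\lambda_3\Pi+\kappa_1\gamma_1\otimes\gamma_1+\kappa_2\gamma_2\otimes\gamma_2. \tag{5.13}$$
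On $H_1\oplus H_2$, this operator has eigenvalues $\lambda_1$, $\lambda_2$ and $m$ copies of $\lambda_3$. By (5.12),
$$\frac{[\gamma_1,\gamma_1]}{L^2}=\frac1{\kappa_1v^*}\int(y^{-1}-1)\,d\nu_1<1. \tag{5.14}$$
So $\Gamma\in\mathcal C(L)$.

The operator $A_i$ vanishes on $H_i$, which contains $(I+v\tilde B)^{-1}\gamma_i$. Therefore $a_i(v)=\kappa_i(\gamma_i,(I+v\tilde B)^{-1}\gamma_i)$, and the measures in (5.5) at $v^*$ are our $\nu_1,\nu_2$. Hence $h(v)=O(|v-v^*|^m)$.

Put $u^*=\psi(v^*)<U$. By Lemma 2, $\phi_1(u^*)=\phi_2(u^*)=\lambda_3+a>\lambda_3$. Each $H_i$ reduces $\Gamma$ and $B$, and carries at most one smoothed eigenvalue above $\lambda_3$. Near $u^*$, that eigenvalue is $\phi_i(u)$. Thus $g=|\phi_1-\phi_2|$ there. Now (5.4) and $\psi'(v^*)>0$ prove (b). □

**Proof of Theorem 4.1.** (a) We follow the perturbation argument of [5,12]. By continuity, the first $K$ gaps are bounded away from zero on $[0,\beta]$. The corresponding unit eigenfunctions $\eta=\eta_k^{[\alpha]}$ of $S_\alpha\Gamma S_\alpha$ can be chosen continuously [12, Lemma 12]. Let $R=R_k^{[\alpha]}$ be the inverse of $\lambda_k^{[\alpha]}I-S_\alpha\Gamma S_\alpha$ on $\eta^\perp$, extended by $R\eta=0$. It is also continuous in $\alpha$.

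Put $Z=\hat\Gamma_n-\Gamma$, and note that $\|S_\alpha ZS_\alpha\|\le\|Z\|$. When $\|Z\|$ is below a fixed constant, the first $K$ sample eigenvalues are simple throughout $[0,\beta]$, and the sample paths are continuous. First-order perturbation theory [9], together with (2.3), gives uniformly in $\alpha$
$$\hat\lambda_k^{[\alpha]}-\lambda_k^{[\alpha]}=(S_\alpha\eta,ZS_\alpha\eta)+O(\|Z\|^2),$$
$$\hat\gamma_k^{[\alpha]}-\gamma_k^{[\alpha]}=\frac{(I-\gamma_k^{[\alpha]}\otimes\gamma_k^{[\alpha]})S_\alpha RS_\alpha ZS_\alpha\eta}{\|S_\alpha\eta\|}+O(\|Z\|^2).$$
The leading terms define a bounded linear map from Hilbert–Schmidt operators to continuous paths. Under Assumption 1, $\sqrt nZ$ converges in distribution to a centered Gaussian Hilbert–Schmidt operator [5]. The continuous mapping theorem proves (a).

(b) Let $k$ be the least index involved in a tie at $\tau=\tau_K$. Let $\lambda>0$ be the tied value, and let $\eta_1,\dots,\eta_d$, $d\ge2$, be an orthonormal basis of its eigenspace for $S_\tau\Gamma S_\tau$. By first-order perturbation of a multiple eigenvalue [5,9], $\hat\lambda_k^{[\tau]}-\lambda$ equals the largest eigenvalue of the matrix $((S_\tau\eta_i,ZS_\tau\eta_j))$, up to $O_p(n^{-1})$.

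The variables $(X,S_\tau\eta_i)$ are independent Gaussians with variance $\lambda$. Hence the limit is the largest eigenvalue of a Gaussian symmetric matrix with independent $N(0,2\lambda^2)$ diagonal entries. It is at least the maximum of those entries, so its mean is positive. □

**Proof of Theorem 4.2.** (a) When $g(u)>0$, the leading unit eigenfunctions of $S_\alpha\hat\Gamma_nS_\alpha$ and $S_\alpha\Gamma S_\alpha$, with $\alpha=u/L^2$, satisfy [1, Lemma 4.3]
$$\min_\pm\|\hat\eta\pm\eta\|\le2\sqrt2\,\|Z\|/g(u).$$
By (2.3), $\|S_\alpha\eta\|^2\ge1/(1+U)$. Also $E\|Z\|^2\le CM/n$, and the loss of a unit vector is at most $2$. Therefore
$$E\,\ell_u(\hat\gamma(u))\le C\min\{1,(ng(u)^2)^{-1}\}.$$
If $U<u_1$, then $g\ge\lambda_1/(1+U)-\lambda_2>0$. If $u_m<U<u_{m+1}$, Theorem 3.3(a) gives
$$\int_0^U\min\Big\{1,\frac1{ng^2}\Big\}du=\int_0^1\operatorname{Leb}\{u\le U:g(u)\le(ns)^{-1/2}\}\,ds\le Cn^{-1/(2m)} .$$
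The case $U>d_3$ is immediate.

(b) Let $\Gamma$ have finite rank, with unit eigenfunctions $\xi_1,\xi_2$ for eigenvalues $\lambda'>\lambda''>0$. Put $D'=\lambda'-\lambda''$. Define $\Gamma_\theta$ by replacing these eigenfunctions with $\xi_1\cos\theta+\xi_2\sin\theta$ and $\xi_2\cos\theta-\xi_1\sin\theta$.

Take $\theta=n^{-1/2}$, and let $P_\pm$ be the laws of $n$ centered Gaussian curves with covariance $\Gamma_{\pm\theta}$. Their Kullback–Leibler divergence is
$$\mathrm{KL}=\frac{nD'^2\sin^22\theta}{2\lambda'\lambda''}\le\frac{2D'^2}{\lambda'\lambda''}.$$
Suppose that the two sets of unit-norm maximizers at $u$ are at distance at least $\Delta$. Then the two losses sum to at least $\Delta^2/2$. Since $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6], every estimator satisfies
$$E_+\ell_u(\tilde\gamma(u))+E_-\ell_u(\tilde\gamma(u))\ge c_0\Delta^2, \tag{5.15}$$
where $c_0>0$ depends only on $\lambda',\lambda''$. The next lemma shows that a near tie makes $\Delta$ of order one.

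**Lemma 4.** *Let $\Lambda$ be the largest smoothed eigenvalue of $\Gamma$ at $u$. Suppose that $f_1,f_2$ are orthonormal for $|\cdot|_u$ and that, for some $c>0$,*
$$(f_1,\Gamma f_2)=(f_1,\xi_2)=(f_2,\xi_1)=0,\qquad(f_i,\xi_i)\ge c,$$
$$(f_i,\Gamma f_i)\ge\Lambda-\tfrac18D'c^2\sin2\theta .$$
*If $0<\theta\le\arctan(c^2/8)$, then we may take $\Delta=c^2/2$.*

**Proof.** With $x_i=(f,\xi_i)$,
$$(f,\Gamma_\theta f)=(f,\Gamma f)+D'x_1x_2\sin2\theta+D'(x_2^2-x_1^2)\sin^2\theta .$$
At $(f_1+f_2)/\sqrt2$, this is at least $\Lambda+\frac38D'c^2\sin2\theta-D'\sin^2\theta$. For any $f$ with $|f|_u=1$, it is at most $\Lambda+D'x_1x_2\sin2\theta+D'\sin^2\theta$. Every maximizer with $|f|_u=1$ therefore satisfies
$$x_1x_2\ge\tfrac38c^2-\tan\theta\ge c^2/4 .$$
Similarly, using $(f_1-f_2)/\sqrt2$, every such maximizer for $\Gamma_{-\theta}$ satisfies $x_1x_2\le-c^2/4$. Rescaling to unit $L^2$ norm preserves both inequalities. Finally, $f\mapsto x_1x_2$ is 1-Lipschitz on the unit ball. □

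We now treat the three regimes. A centered Gaussian curve has $E\|X\|^4\le3(\operatorname{tr}\Gamma)^2$, which determines $M_0$ in each case.

*The case $U<u_1$.* Take $\Gamma=\sum_{j\le3}\lambda_je_j\otimes e_j$ and $\xi_i=e_i$. The leading eigenfunction of $\Gamma_{\pm\theta}$ has zero roughness. Up to sign, it is therefore the unique maximizer for every $u$. Apply (5.15) with $\Delta=2\sin\theta$ and integrate over $[0,U]$.

*The case $u_m<U<u_{m+1}$.* Take $\Gamma$ from (5.13) and $\xi_i=\gamma_i$. Since (5.14) is strict and $\gamma_2\in W$, we have $\Gamma_{\pm\theta}\in\mathcal C(L)$ for large $n$.

For $u$ near $u^*$, let $f_i$ be the maximizer within $H_i$, with $|f_i|_u=1$ and $(f_i,\gamma_i)\ge0$. Then
$$\phi_i(u)=(f_i,\Gamma f_i)\le\lambda_3+\kappa_i(f_i,\gamma_i)^2 .$$
As $\phi_i(u^*)>\lambda_3$, we have $(f_i,\gamma_i)\ge c>0$ in a fixed neighborhood of $u^*$. Moreover, $\Lambda-\phi_i(u)\le g(u)\le C|u-u^*|^m$. Lemma 4 thus applies on an interval of length at least $c'\theta^{1/m}=c'n^{-1/(2m)}$. Integrate (5.15) over that interval.

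*The case $U>d_3$.* Here $\lambda_3>0$. By (2.1), for large $L$ there is $N$ such that $x=b_N/L^2\in(d_3/U,1]$. For $N'>N$, let $\Gamma$ have rank three, with
$$\gamma_1=e_N,\qquad\gamma_2=\sqrt{\lambda_3/\lambda_2}\,e_1+\sqrt{1-\lambda_3/\lambda_2}\,e_{N'},\qquad\gamma_3=e_2 .$$
Its positive smoothed eigenvalues are
$$\frac{\lambda_1}{1+ux},\qquad\lambda_3+\frac{\lambda_2-\lambda_3}{1+ub_{N'}/L^2},\qquad\lambda_3 .$$
On $[d_3/x,U]$, the first is at most $\lambda_3$. Choose $N'=N'(n)$ so that the second is at most $\lambda_3+1/n$ there.

Take $(\xi_1,\xi_2)=(\gamma_2,\gamma_3)$. The rotation leaves $\gamma_1$ unchanged, so $\Gamma_{\pm\theta}\in\mathcal C(L)$. Let $f_1$ be the maximizer within $\operatorname{span}(e_1,e_{N'})$, normalized as above, and let $f_2=e_2$. For large $n$, Lemma 4 applies throughout $[d_3/x,U]$ with $c^2=\lambda_3/\lambda_2$. Integrating (5.15) gives a positive lower bound independent of $n$. □
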